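# How Much Adapted Reinsurance Can Gain Under a Terminal Distribution Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reinsurance problem of Colaneri, Eisenberg and Salterini. An insurer with a diffusion surplus and no initial capital chooses a proportional retention level in each of $n$ periods. The terminal surplus must have a prescribed normal distribution, and ruin is checked at the end of every period. We assume that the target has a positive mean and can be reached by a deterministic strategy.

First, we prove that the smallest ruin probabilities over adapted and over deterministic strategies satisfy $\psi^{\rm ad}\ge(\psi^{\rm det}/n)^{\Gamma_n}$, with an explicit exponent depending only on $n$. One has $\Gamma_2=1$, $\Gamma_n>1$ for $n\ge3$, and $\Gamma_n\sim\frac14\ln n$.

Second, for every $n\ge3$ we construct targets and adapted strategies which show, as the horizon grows, that $\Gamma_n$ cannot be lowered.

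Third, we show that a non-constant deterministic strategy with retentions in $(0,1)$ is never optimal among adapted strategies. This corrects the earlier solution of the 2-period problem, which nevertheless is optimal up to a factor of two.

**Keywords**: reinsurance, ruin probability, optimal control, distributional constraints, adaptivity gap.

**2020 MSC**: 91G05, 93E20, 60E15

## 1 Introduction

This paper asks how much an insurer loses by fixing all reinsurance decisions in advance, when the distribution of the terminal surplus is prescribed. A normal target is convenient because it fixes the Value at Risk and the Expected Shortfall at all levels. Deterministic strategies meet such a target as soon as two moment equations hold. Strategies reacting to the observed business have to satisfy infinitely many conditions, and it is not obvious that they can achieve anything more.

Without a terminal constraint, ruin minimisation by proportional reinsurance is classical, see Schmidli [11]. Avanzi, Lau and Steffensen [2] design reinsurance under solvency constraints, and Daudin [4] derives optimality conditions for diffusions with a constraint on the terminal law. Acciaio, Garcia Flores, Marini and Pammer [1] match a terminal surplus distribution by martingale transport. Their objective is the $L^2$-norm of the ceded risk.

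The closest work is that of Colaneri, Eisenberg and Salterini [3], who introduce the problem considered here. For two periods they state that every admissible strategy is deterministic, and that the higher retention should come first. For three periods they discuss deterministic strategies, and they leave the $n$-period problem open. We are not aware of an earlier bound comparing adapted and deterministic strategies in this model.

Whether a normal terminal law forces a constant volatility is an old question when there is no drift. De Meyer, Roynette, Vallois and Yor [6] found a bounded, non-constant, $\mathcal F_1$-measurable $V\ge0$ such that $W_1+V(W_2-W_1)$ is normal. Kleptsyn and Kurtzmann [9] disproved Cantelli's conjecture by making $V$ a function of $W_1$. In reinsurance the retention also moves the drift, and the ruin probability has to be controlled as well, so different constructions are needed.

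Our main result determines the worst-case gain from adapting on the logarithmic scale. In the language of Dean, Goemans and Vondrák [5], this is an adaptivity gap. For zero initial capital and every deterministically attainable target with a positive mean, we prove
$$
\psi^{\rm ad}\ \ge\ \big(\psi^{\rm det}/n\big)^{\Gamma_n}.
$$
The exponent $\Gamma_n$ is defined in (4) below. For each $n\ge3$ it is the best possible, even if the factor $n$ is replaced by any other constant. We find $\Gamma_3\approx1.007$, $\Gamma_4\approx1.014$ and $\Gamma_{12}\approx1.069$, so little can be gained on this scale with quarterly or monthly updates. However, $\Gamma_n\sim\frac14\ln n$, and no exponent works for all $n$.

We also show that every non-constant deterministic strategy with retentions in $(0,1)$ can be strictly improved. In particular, Lemma 4.2 of [3] does not hold, and the strategy selected in their Proposition 4.4 is in general not optimal among adapted strategies. Its ruin probability is at most twice the smallest one. Statement numbers refer to the arXiv version of [3].

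Section 2 sets up the model and gives the bound for two periods. Section 3 contains the lower bound for $n$ periods, and Section 4 proves that its exponent is sharp. Section 5 improves a given deterministic strategy, and Section 6 concludes.

## 2 Reinsurance With a Normal Target

Let $W$ be a Brownian motion with its completed natural filtration $(\mathcal F_t)$. Under a retention process with values in $[0,1]$, the net surplus in [3] is
$$
\bar X_t=\lambda\mu\int_0^t\big(\theta b_s-(\theta-\eta)\big)\,\mathrm ds+\sqrt{\lambda\mu_2}\int_0^tb_s\,\mathrm dW_s ,\qquad t\in[0,T].
$$
Here $\lambda>0$ is the claim intensity, $\mu,\mu_2>0$ are the first two claim moments, and $0<\eta<\theta$ are the safety loadings.

We divide $[0,T]$ into $n\ge2$ equal periods. A strategy is a vector $\mathbf b=(b_1,\dots,b_n)$, where the retention $b_i\in[0,1]$ of period $i$ is $\mathcal F_{(i-1)T/n}$-measurable. In particular, $b_1$ is a constant. The strategy is *admissible* if $\bar X_T\sim N(MT,\delta^2T)$, where $M,\delta>0$ are given.

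It is convenient to measure money in units of $\sqrt{\lambda\mu_2T/n}$. The surplus after $j$ periods becomes
$$
X_j=\sum_{i=1}^j\big(b_i(a+Z_i)-k\big),\qquad a=\mu\theta\sqrt{\frac{\lambda T}{n\mu_2}},\quad k=qa,\quad q=\frac{\theta-\eta}{\theta}\in(0,1),
$$
where the $Z_i$ are the standardised increments of $W$. Admissibility now reads
$$
X_n\sim N(aB-nk,\Delta^2),\qquad B=nq+\frac{nM}{\lambda\mu\theta},\quad \Delta^2=\frac{n\delta^2}{\lambda\mu_2}.
$$
Note that $q$, $B$ and $\Delta$ do not depend on $T$. We write $\mathcal B$ for the set of admissible strategies and $|\cdot|$ for the Euclidean norm. The deterministic admissible strategies form the set
$$
\mathcal D=\Big\{\mathbf b\in[0,1]^n:\ \sum_i b_i=B,\ |\mathbf b|=\Delta\Big\}.
$$
**Throughout the paper we assume $\mathcal D\ne\emptyset$.** This implies $B/\sqrt n\le\Delta\le B$. We put
$$
\psi(\mathbf b)=\mathbf P\big[\min_{1\le j\le n}X_j\le0\big],\qquad \psi^{\rm ad}=\inf_{\mathcal B}\psi,\qquad\psi^{\rm det}=\inf_{\mathcal D}\psi .
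$$
The standard normal density and distribution function are $\varphi$ and $\Phi$.

The Brownian bridge of period $i$ provides a uniform random variable $U_i$ which is $\mathcal F_{iT/n}$-measurable and independent of $\mathcal F_{(i-1)T/n}\vee\sigma(Z_i)$. Our constructions use these variables.

### 2.1 Admissible strategies

For $\zeta\in\mathbb R$, let
$$
\ell(b)=\ln\mathbb E\big[e^{\zeta b(a+Z_1)}\big]=ab\zeta+\tfrac12b^2\zeta^2 .\tag{1}
$$
For deterministic strategies, the next inequality is the Cauchy–Schwarz inequality. It remains true for adapted ones.

**Lemma 2.1.** Every $\mathbf b\in\mathcal B$ satisfies
$$
b_1^2+\frac{(B-b_1)^2}{n-1}\le\Delta^2.\tag{2}
$$

*Proof:* We have $\ell(b)\ge-a^2/2$ for all $b$ and $\zeta$. Conditioning successively at the beginning of the periods $n,n-1,\dots,2$ gives
$$
e^{aB\zeta+\Delta^2\zeta^2/2}=\mathbb E\big[e^{\zeta(X_n+nk)}\big]\ge e^{\ell(b_1)-(n-1)a^2/2}.
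$$
Hence $(\Delta^2-b_1^2)\zeta^2+2a(B-b_1)\zeta+(n-1)a^2\ge0$ for all $\zeta$. The discriminant is therefore non-positive, which is (2). $\Box$

The first and the last check yield
$$
\psi(\mathbf b)\ge\max\Big\{\Phi\Big(\frac k{b_1}-a\Big),\ \Phi\Big(-\frac{aB-nk}\Delta\Big)\Big\},\qquad\mathbf b\in\mathcal B,\tag{3}
$$
where the first term equals $1$ if $b_1=0$.

### 2.2 A 2-period model

For $n=2$, the set $\mathcal D$ consists of $(b_+,b_-)$ and $(b_-,b_+)$, where $b_-\le b_+$ solve $b^2+(B-b)^2=\Delta^2$. The strategy proposed in [3] is $(b_+,b_-)$.

**Corollary 2.2.** If $n=2$, then $\psi(b_+,b_-)\le2\psi^{\rm ad}$.

*Proof:* By (2), every admissible strategy has $b_1\le b_+$. By (3), each of $\Phi(k/b_+-a)$ and $\Phi(-(aB-2k)/\Delta)$ is at most $\psi^{\rm ad}$. Their sum is at least $\psi(b_+,b_-)$. $\Box$

## 3 A Lower Bound for the Ruin Probability

With more periods, a deterministic strategy also has to protect the intermediate dates. We first introduce the constant measuring the cost of doing so.

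### 3.1 The exponent

Let
$$
R_n=1+\frac{(\sqrt n-1)^2}{n-1}=\frac{2\sqrt n}{\sqrt n+1},\qquad \mathcal K_n=\Big\{d\in\mathbb R^n:\ \sum_id_i=\sqrt n,\ |d|^2\le R_n\Big\},
$$
and define
$$
\kappa_n=\max_{d\in\mathcal K_n}\ \min_{1\le j\le n}\frac{d_1+\dots+d_j}{\sqrt j},\qquad\Gamma_n=\kappa_n^{-2}.\tag{4}
$$
The constant vector shows that $\kappa_n>0$, and the term $j=n$ shows that $\kappa_n\le1$. A maximiser can be taken non-increasing, because sorting does not decrease any partial sum.

By the Cauchy–Schwarz inequality, each entry of $d\in\mathcal K_n$ satisfies
$$
d_i^2+\frac{(\sqrt n-d_i)^2}{n-1}\le R_n.\tag{5}
$$
The left side is strictly increasing for $d_i\ge1/\sqrt n$ and equals $R_n$ at $d_i=1$. Thus $d_i\le1$, and $d_i=1$ forces all other entries to equal $1/(\sqrt n+1)$.

**Lemma 3.1.** We have $\Gamma_2=1$ and $\Gamma_n>1$ for $n\ge3$. Moreover, $\Gamma_n\sim\frac14\ln n$ as $n\to\infty$.

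*Proof:* For $n=2$ take $d=(1,\sqrt2-1)$. For $n\ge3$, the equality $\kappa_n=1$ would force a maximiser to have $d_1=1$. Then $d_1+d_2=1+1/(\sqrt n+1)<\sqrt2$, a contradiction.

Put $t_j=\sqrt j-\sqrt{j-1}$ and $H_m=\sum_{j\le m}t_j^2=\frac14\ln m+O(1)$. For $\kappa\in[0,1]$, the vector $d_j=\kappa t_j+(1-\kappa)/\sqrt n$ has sum $\sqrt n$ and partial sums at least $\kappa\sqrt j$. Its squared norm is $1+\kappa^2(H_n-1)$. Hence, for large $n$,
$$
\kappa_n^2\ge\frac{R_n-1}{H_n-1}=\frac{4+o(1)}{\ln n}.
$$

Conversely, let $d$ be a maximiser and $m=\lfloor n/\ln n\rfloor$. Since $(t_j)$ is positive and decreasing, summation by parts gives $\sum_{j\le m}t_jd_j\ge\kappa_nH_m$. Therefore $\sum_{j\le m}d_j^2\ge\kappa_n^2H_m$. Also $\sum_{j\le m}d_j\le\sqrt{2m}$, so that $\sum_{j>m}d_j^2\ge(\sqrt n-\sqrt{2m})^2/n=1-o(1)$. As $|d|^2\le2$, we get $\kappa_n^2H_m\le1+o(1)$. $\Box$

**Remark 3.2 (Computing the exponent).** Let $m<n$ and $\kappa>0$, and put $s=(\sqrt n-\kappa\sqrt m)/(n-m)$. Suppose that
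$$
\kappa^2H_m+(n-m)s^2=R_n,\qquad \kappa t_{m+1}\le s\le\kappa t_m .
$$
Then $\kappa_n=\kappa$. Indeed, $d=(\kappa t_1,\dots,\kappa t_m,s,\dots,s)\in\mathcal K_n$ attains the value $\kappa$. A vector $d'\in\mathcal K_n$ with a larger value would satisfy $\langle d,d'-d\rangle\ge0$ by summation by parts, and thus $|d'|^2>|d|^2=R_n$. Solving the quadratic equation gives the following rounded values.

| $n$ | $m$ | $\kappa_n$ | $\Gamma_n$ |
|---|---|---|---|
| 3 | 2 | 0.997 | 1.007 |
| 4 | 3 | 0.993 | 1.014 |
| 12 | 7 | 0.967 | 1.069 |

### 3.2 An $n$-period model

We need an inequality for the difference of the $\ell^1$- and $\ell^2$-norms. The normalisation $n-\sqrt n$ also appears in the bounds for this difference by Yin, Lou, He and Xin [12].

**Lemma 3.3.** Let $y_1\ge\dots\ge y_n\ge0$, and put $S_j=\sum_{i\le j}y_i$ and $N_j=(\sum_{i\le j}y_i^2)^{1/2}$. Then
$$
S_j-N_j\ge\frac{j-\sqrt j}{n-\sqrt n}\,(S_n-N_n),\qquad 1\le j\le n .
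$$

*Proof:* The case $j=1$ is trivial. Put $G_j=(S_j-N_j)/(j-\sqrt j)$. It suffices to show $G_j\ge G_{j+1}$ for $2\le j<n$. This is clear if $y_{j+1}=0$, so by scaling we assume $y_{j+1}=1$.

For fixed $N_j$, the difference $G_j-G_{j+1}$ is increasing in $S_j$. Let $t=(N_j^2-j+1)^{1/2}\ge1$. Subadditivity of $u\mapsto\sqrt{1+u}-1$, applied to the numbers $y_i^2-1$, gives $S_j\ge t+j-1$. It is therefore enough to treat the vector $(t,1,\dots,1)$.

For this vector,
$$
G_j=\frac{1-1/(t+N)}{1-1/(1+s)},\qquad s=\sqrt j,\quad N=\sqrt{t^2+s^2-1}.
$$
The logarithmic derivative of this expression in $s$ is
$$
\frac{s/N}{(t+N)(t+N-1)}-\frac1{(1+s)s}.
$$
It is non-positive, because $N\ge s$ and $t\ge1$. $\Box$

The next result turns any adapted strategy into a deterministic one, with a controlled loss in the normal quantile.

**Proposition 3.4.** Let $z>0$, and suppose that some $\mathbf b\in\mathcal B$ has $\psi(\mathbf b)\le\Phi(-z)$. Then there is a non-increasing strategy $\mathbf y\in\mathcal D$ under which
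$$
\mathbf P[X_j\le0]\le\Phi(-\kappa_nz)\qquad\text{for all }j=1,\dots,n .
$$

*Proof:* Write $\kappa=\kappa_n$ and $\beta=B/n$. By (3) we have $z<a$, and the number $c=k/(a-z)$ satisfies
$$
c\le b_1\le1,\qquad ac-k=zc,\qquad a\beta-k\ge z\Delta/n.\tag{6}
$$
With the notation of Lemma 3.3, we look for a non-increasing $\mathbf y\in\mathcal D$ such that, for all $j$,
$$
aS_j-jk\ge\kappa zN_j.\tag{7}
$$
There are two situations in which (7) is immediate:

- If $S_j\ge jc$, then $aS_j-jk\ge zS_j\ge zN_j$.
- If $S_j=B$, then $aS_j-jk\ge z\Delta\ge zN_j$.

If $c\le\beta$, every non-increasing element of $\mathcal D$ has $S_j\ge j\beta\ge jc$, and we are done. From now on, let $c>\beta$.

*Step 1: construction of $\mathbf y$.* The left side of (2) equals $n\beta^2+\frac n{n-1}(b_1-\beta)^2$. Since $\beta<c\le b_1$,
$$
n\beta^2+\frac n{n-1}(c-\beta)^2\le\Delta^2.\tag{8}
$$
Take a non-increasing maximiser $d$ in (4), and put
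$$
y_i^*=\beta+(c-\beta)w_i,\qquad w_i=\frac{\sqrt n\,d_i-1}{\sqrt n-1}.
$$
Then $w_i\le1$, $\sum w_i=0$ and $|w|^2\le n(R_n-1)/(\sqrt n-1)^2=n/(n-1)$. So $\mathbf y^*$ is non-increasing, its entries are at most $1$, its sum is $B$, and $|\mathbf y^*|\le\Delta$ by (8). Its partial sums satisfy
$$
S_j^*\ge j\beta+(c-\beta)\frac{\kappa\sqrt{nj}-j}{\sqrt n-1}.\tag{9}
$$

Some entries of $\mathbf y^*$ may be negative. Let $m$ be the first index with $S_m^*\ge B$, and set
$$
\mathbf y'=(y_1^*,\dots,y_{m-1}^*,\,B-S_{m-1}^*,\,0,\dots,0).
$$
Since $0<B-S^*_{m-1}\le y_m^*$, this vector is non-increasing, lies in $[0,1]^n$ and has $|\mathbf y'|\le\Delta$. Its sum is $B$, and its partial sums are at least $\min(S_j^*,B)$.

Let $\mathbf y''$ be the vector with partial sums $\min(j,B)$. The vertices of the polytope $\{\mathbf y\in[0,1]^n:\sum y_i=B\}$ are the permutations of $\mathbf y''$. As $\mathcal D\neq\emptyset$, it follows that $|\mathbf y''|\ge\Delta$. Hence the segment from $\mathbf y'$ to $\mathbf y''$ contains a point $\mathbf y\in\mathcal D$. It is non-increasing and satisfies $S_j\ge\min(S_j^*,B)$.

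*Step 2: proof of (7).* It remains to consider an index $j$ with $S_j<\min(jc,B)$. Then $S_j\ge S_j^*$. Write $S_j=p\beta+(j-p)c$. From $S_j<jc$ and (9) we obtain
$$
0<p\le j-\frac{\kappa\sqrt{nj}-j}{\sqrt n-1}=\frac{n(j-\kappa\sqrt j)}{n-\sqrt n}.
$$
Put $G=(B-\Delta)/(n-\sqrt n)$, and note that $0\le G\le\beta$. By (6),
$$
\begin{aligned}
\frac{aS_j-jk}{z}&\ge p\,\frac\Delta n+(j-p)c=S_j-p\,\frac{B-\Delta}{n}\ \ge\ S_j-(j-\kappa\sqrt j)G\\
&=\kappa\big[S_j-(j-\sqrt j)G\big]+(1-\kappa)\big[S_j-jG\big].
\end{aligned}
$$
The first bracket is at least $N_j$ by Lemma 3.3. The second is non-negative, because $S_j\ge j\beta$. This proves (7). $\Box$

**Corollary 3.5.** For every $n\ge2$ and all parameters with $\mathcal D\ne\emptyset$,
$$
\psi^{\rm ad}\ge\big(\psi^{\rm det}/n\big)^{\Gamma_n}.
$$

*Proof:* Let $\mathbf b\in\mathcal B$. The right side is at most $1/2$, so we may assume $\psi(\mathbf b)=\Phi(-z)$ with $z>0$. Proposition 3.4 gives $\psi^{\rm det}\le n\Phi(-\kappa_nz)$.

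Now $\Phi(-z)=e^{-z^2/2}m(z)$ with $m(z)=\mathbb E[\mathbf 1_{\{Z_1>0\}}e^{-zZ_1}]\le1$. By Jensen's inequality, $m(\kappa_nz)\le m(z)^{\kappa_n}\le m(z)^{\kappa_n^2}$. Thus $\psi^{\rm det}\le n\,\psi(\mathbf b)^{\kappa_n^2}$. $\Box$

For illustration, suppose that with twelve periods some adapted strategy has a ruin probability of $0.5\%$. Then Proposition 3.4 provides a deterministic strategy which fails each single check with probability below $0.64\%$.

## 4 Sharpness of the Exponent

The intermediate checks become safer if the insurer retains more in the second period and less in the last one. This spreads the retentions, and so it raises the terminal variance above the target. An adapted strategy can cancel the extra variance by a small negative feedback on the result of the first period. The difficulty is to keep this feedback bounded and the terminal law exactly normal.

The next lemma does this. It starts from the fact that $\rho Y+\sqrt{1-\rho^2}\,\xi$ is standard normal for independent standard normal $Y$ and $\xi$, which Hamza and Klebaner [7] use to preserve Gaussian marginals. We apply this step only on a large event. On the complement we transport mass along the Ornstein–Uhlenbeck flow, an idea used by Otto and Villani [10] and by Kim and Milman [8].

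**Lemma 4.1.** Let $L>0$ and $\rho\in(0,1)$. Let $Y,\xi\sim N(0,1)$ and a uniform variable $U$ be independent. There are an event $A$ and a random variable $D$, both determined by $(Y,U)$, such that
$$
\mathbf P[A^c]\le2e^{-L^2/2},\qquad|D|\le(1-\rho)L,\qquad Y+D+\mathbf 1_A\sqrt{1-\rho^2}\,\xi\sim N(0,1).
$$

*Proof:* Let $r(y)=\min\{1,e^{L(|y|-L)}\}$ and $A=\{U>r(Y)\}$. Then
$$
\mathbf P[A^c]\le e^{-L^2}\,\mathbb E\big[e^{L|Y|}\big]\le2e^{-L^2/2}.
$$
On $A$ we have $|Y|\le L$, and we put $D=-(1-\rho)Y$.

Define $r_t(y)=\mathbb E[r(e^{-t}y+\sqrt{1-e^{-2t}}\,\xi)]$ and $t_0=-\ln\rho$. With $Y'=\rho Y+\sqrt{1-\rho^2}\,\xi$, the pair $(Y,Y')$ is exchangeable. Therefore
$$
\mathbf P[Y'\in\mathrm dy,\ A]=(1-r_{t_0}(y))\varphi(y)\,\mathrm dy .
$$
On $A^c$, the variable $Y$ has the sub-probability density $r\varphi$. It remains to transport $r\varphi$ to $r_{t_0}\varphi$ with displacement at most $(1-\rho)L$.

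Let $F_t(y)=\int_{-\infty}^yr_t\varphi$. The total mass does not depend on $t$. The equation $\partial_tr_t=r_t''-yr_t'$ gives $\partial_tF_t=r_t'\varphi$ for $t>0$. Since $|r'|\le Lr$ almost everywhere, we have $|r_t'|\le Le^{-t}r_t$. Hence $|\partial_tF_t|\le Le^{-t}\,\partial_yF_t$, and every quantile $F_t^{-1}(u)$ moves with speed at most $Le^{-t}$.

On $A^c$ we put $D=F_{t_0}^{-1}(F_0(Y))-Y$. This is the required transport, and $|D|\le\int_0^{t_0}Le^{-t}\,\mathrm dt=(1-\rho)L$. $\Box$

**Proposition 4.2.** Let $n\ge3$ and $1<\Gamma<\Gamma_n$. For any $\lambda,\mu,\mu_2$ and $0<\eta<\theta$, there are $M,\delta>0$ such that $\mathcal D\ne\emptyset$, the probability $\psi^{\rm det}$ tends to zero exponentially as $T\to\infty$, and
$$
\psi^{\rm ad}\le\big(\psi^{\rm det}\big)^{\Gamma}\qquad\text{for all sufficiently large }T.
$$

*Proof:* Fix $\varepsilon\in(0,1/4)$. Let $\gamma>0$ be small, depending only on $n,q,\varepsilon$. All $O$-terms below are uniform in $T$ and in the sample point. We choose $M,\delta>0$ so that
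$$
B=q(n+\gamma\sqrt n),\qquad\Delta^2=q^2(n+2\gamma\sqrt n+\gamma^2R_n).
$$
Put $z=a\gamma$, which is a constant multiple of $\sqrt T$.

*Step 1: deterministic strategies.* For small $\gamma$, the set $\mathcal D$ consists of the vectors $b_i=q(1+\gamma d_i)$ with $d\in\mathcal K_n$ and $|d|^2=R_n$. In particular, it is not empty. Under such a strategy, $X_j$ has mean $zq(d_1+\dots+d_j)$ and standard deviation at least $q\sqrt j\,(1-\sqrt2\gamma)$. By (4), some $j$ has $d_1+\dots+d_j\le\kappa_n\sqrt j$. Consequently,
$$
\psi^{\rm det}\ge\Phi\Big(-\frac{\kappa_nz}{1-\sqrt2\gamma}\Big).\tag{10}
$$

*Step 2: an adapted strategy.* Let $b_1=q(1+\gamma(1-\varepsilon))$, $B_1=B-b_1$ and $V_1=\Delta^2-b_1^2$. A direct calculation gives
$$
V_1-\frac{B_1^2}{n-1}=q^2\gamma^2s,\qquad s=R_n-(1-\varepsilon)^2-\frac{(\sqrt n-1+\varepsilon)^2}{n-1}.
$$
Here $s>0$, by the monotonicity noted after (5).

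Define $\rho\in(0,1)$ by $b_1^2(1-\rho^2)=2n\gamma^2$. Take $A$ and $D$ from Lemma 4.1 with $Y=Z_1$, $U=U_1$ and $L=z$. Set
$$
B'=B_1+\frac{b_1D}{a},\qquad V'=V_1+2n\gamma^2\mathbf 1_A,\qquad\Sigma=V'-\frac{B'^2}{n-1}.
$$
Since $|D|/a\le(1-\rho)\gamma=O(\gamma^3)$, for small $\gamma$ we have
$$
\frac{B'}{n-1}\ge q,\qquad\Sigma=q^2\gamma^2s+2n\gamma^2\mathbf 1_A+O(\gamma^3)\ge2n\gamma^2\mathbf 1_A .
$$
We choose
$$
b_2=\frac{B'}{n-1}+\sqrt{\frac\Sigma2},\qquad b_n=\frac{B'}{n-1}-\sqrt{\frac\Sigma2},\qquad b_i=\frac{B'}{n-1}\quad(2<i<n).
$$
These retentions are $\mathcal F_{T/n}$-measurable and equal $q+O(\gamma)$, so they lie in $(0,1)$. Their sum is $B'$, and the sum of their squares is $V'$.

Given $\mathcal F_{T/n}$, the variable $X_n$ is normal with mean $aB-nk+b_1(Z_1+D)$ and variance $V_1+b_1^2(1-\rho^2)\mathbf 1_A$. Lemma 4.1 yields $X_n\sim N(aB-nk,b_1^2+V_1)$. Thus $\mathbf b\in\mathcal B$.

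*Step 3: its ruin probability.* The choice of $b_1$ and the bound $\Delta\le q\sqrt n(1+\gamma)$ give
$$
\mathbf P[X_1\le0]\le\Phi\Big(-\frac{(1-\varepsilon)z}{1+\gamma}\Big),\qquad\mathbf P[X_n\le0]\le\Phi\Big(-\frac z{1+\gamma}\Big).
$$
Let $2\le j\le n-1$. On $A$, the conditional mean of $X_j-X_1$ given $\mathcal F_{T/n}$ is at least $a\sqrt{\Sigma/2}\ge z\sqrt n$. Its conditional variance is at most $n$. Hence $\mathbf P[X_j\le0,\,X_1>0,\,A]\le\Phi(-z)$. Adding these bounds and $\mathbf P[A^c]$, we obtain
$$
\psi^{\rm ad}\le(n+2)\exp\Big(-\frac{(1-\varepsilon)^2z^2}{2(1+\gamma)^2}\Big).\tag{11}
$$

By (11) and Corollary 3.5, $\psi^{\rm det}$ decays exponentially in $T$. By (10) and (11),
$$
\liminf_{T\to\infty}\frac{\ln\psi^{\rm ad}}{\ln\psi^{\rm det}}\ge\Gamma_n\,\frac{(1-\varepsilon)^2(1-\sqrt2\gamma)^2}{(1+\gamma)^2}.
$$
The right side exceeds $\Gamma$ if first $\varepsilon$ and then $\gamma$ are chosen small enough. $\Box$

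It follows that no inequality $\psi^{\rm ad}\ge C(\psi^{\rm det})^{\Gamma}$ with $C>0$ and $\Gamma<\Gamma_n$ can hold for all parameters. The strategy above reacts only once, at time $T/n$.

## 5 Improving a Deterministic Strategy

Proposition 4.2 concerns particular targets and long horizons. We now show that some gain is available for every horizon, and already with two periods.

**Proposition 5.1.** Let $n\ge2$, and let $\mathbf b\in\mathcal D$ have positive entries. Suppose that $b_{i+1}\notin\{b_i,1\}$ for some $i<n$. Then some admissible strategy has a ruin probability strictly smaller than $\psi(\mathbf b)$.

The idea is to move $b_i$ slightly towards $b_{i+1}$. This creates room to randomise the next retention without changing the terminal law. We use this room to give a higher retention to the paths which have only just passed check $i$.

*Proof:* Write $u=b_i$ and $v=b_{i+1}$, and set $X_0=0$. Let $\Omega_0$ be the event that the first $i-1$ checks are passed and $X_{i-1}\le1$. It has positive probability, and it is the whole space if $i=1$. We change only the retentions of periods $i$ and $i+1$, and only on $\Omega_0$. We work conditionally on the past, with $X_{i-1}=x\in[0,1]$. The construction will be measurable in $x$, and all estimates will be uniform in $x$.

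*Step 1: notation.* Let $\Lambda(t)$ be the probability of passing the checks $i+1,\dots,n$ under $\mathbf b$, given $X_{i+1}=t$. This function is non-decreasing, zero for $t\le0$ and positive for $t>0$. Put
$$
Q(y,b)=\mathbb E\big[\Lambda\big(x+y-2k+b(a+Z_{i+1})\big)\big],\qquad y_0=k-x .
$$
If $X_i=x+y-k$ and the next retention is $b$, the survival probability is $\mathbf 1_{\{y>y_0\}}Q(y,b)$. The function $Q$ is smooth, with bounded derivatives on $\mathbb R\times[v/2,1]$. Since $Q(y_0,b)=\int_{[0,\infty)}\Phi(a-(k+t)/b)\,\mathrm d\Lambda(t)$ and $k>0$, the number
$$
Q_0=\partial_bQ(y_0,v)
$$
is positive and does not depend on $x$.

We write $\hat f(\zeta)=\int e^{\zeta y}f(y)\,\mathrm dy$. The density $p_b$ of $N(ab,b^2)$ has transform $e^{\ell(b)}$, with $\ell$ from (1). The operator $\mathcal L_b=b\partial_y^2-a\partial_y$ multiplies transforms by $\ell'(b)=\zeta(a+b\zeta)$.

We use four positive parameters, chosen in this order: $\tau$ small, $w$ small, $K$ large and $\varepsilon$ small. The constants in $C$ and $O(\cdot)$ depend on none of them. Those in $C_w$ and $O_w(\cdot)$ may depend on $w$. With $\iota=\operatorname{sign}(u-v)$, let
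$$
u'=u-\iota\varepsilon,\qquad r=v-(K-\iota)\varepsilon,\qquad\alpha=K\varepsilon .
$$
Define $h$ by the following identity of polynomials in $\zeta$:
$$
\ell(u)+\ell(v)-\ell(u')-\ell(r)=\alpha\,\ell'(r+h).
$$
The linear terms agree. Comparing the quadratic terms shows that $h\to|u-v|/K>0$ as $\varepsilon\to0$. Thus $\alpha h=(|u-v|+o(1))\varepsilon$. We may assume that $\alpha\le h$, $u'\in(0,1)$ and $J=[r,r+3h]\subset(v/2,1)$.

Let $G$ be the mixture of normal densities with $\hat G=\int_0^1e^{\ell(u')+t\alpha\ell'(r+h)}\,\mathrm dt$. Then
$$
\alpha\,\ell'(r+h)\,\hat G\,e^{\ell(r)}=e^{\ell(u)+\ell(v)}-e^{\ell(u')+\ell(r)}.\tag{12}
$$
For $b\in J$, let $\mathcal T_b$ multiply transforms by $e^{\ell(r)-\ell(b)}$. On a normal density it lowers the mean by $a(b-r)$ and the variance by $b^2-r^2$. For large $K$ it is well defined on all functions used below, and $\partial_b\mathcal T_b=-\mathcal L_b\mathcal T_b$.

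*Step 2: the randomisation.* Let $\chi(b)=2(r+3h-b)/(9h^2)$. This is a probability density on $J$ with mean $r+h$. Let $\omega_1$ be a fixed smooth, compactly supported probability density, rescaled to have its support in $(r+h,r+2h)$. Put $\omega_2(b)=\omega_1(b-h)$. The means of these two densities are $s_1$ and $s_2=s_1+h$. Define
$$
g=\int_J\omega_1(b)\,\mathcal T_bG\,\mathrm db,\qquad\vartheta(y)=-\tau w\,e^{-(y-y_0)^2/(2w^2)} .
$$
On $\mathbb R\times J$, let $f=f_1+f_2+f_3$, where
$$
\begin{aligned}
f_1&=\alpha\,\omega_1(b)\,\mathcal L_{r+h}\mathcal T_bG,\\
f_2&=-\alpha\,\partial_b\big[\chi(b)\,\mathcal T_bg\big],\\
f_3&=-\alpha\,\partial_b\big[\omega_1(b)(a-s_2\partial_y)\mathcal T_b\vartheta-\omega_2(b)(a-s_1\partial_y)\mathcal T_b\vartheta\big].
\end{aligned}
$$

We claim that $f\ge0$. Let $m(y)=e^{-y^2/u^2}$. Every normal density $p$ occurring in $\mathcal T_bG$ or $\mathcal T_bg$ has mean $au+O(h)$ and variance $u^2+O(h)$. Hence $p\ge m/C$. For $b'\in J$, the ratio $\mathcal L_{b'}p/p$ is a quadratic polynomial with bounded coefficients, whose leading coefficient is positive and bounded away from zero. So it is positive outside a fixed bounded interval, and $\mathcal L_{b'}p\ge-Cm$. Since $f_2=\alpha[\frac2{9h^2}\mathcal T_bg+\chi\mathcal L_b\mathcal T_bg]$, we get
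$$
f_1+f_2\ge\alpha\big(C^{-1}h^{-2}-Ch^{-1}\big)m .
$$
For small $w$ and large $K$, the Gaussian function $\mathcal T_b\vartheta$ has a bounded centre and a variance in $[w^2/2,w^2]$. Therefore $|\mathcal T_b\vartheta|+|\partial_y\mathcal T_b\vartheta|\le C\tau m$, and its next two derivatives are bounded by $C_wm$. This gives
$$
|f_3|\le\alpha\big(C\tau h^{-2}+C_wh^{-1}\big)m .
$$
We fix $\tau$ small enough, independently of $w$. Then $f\ge0$ for large $K$.

Next, $\int_Jf\,\mathrm db=\alpha(\mathcal L_{r+h}g+\chi(r)g)$. The variances occurring in $g$ are at most $u'^2+2\alpha(r+h)-2rh$. For fixed $K$ and $\varepsilon\to0$, they stay below $u'^2$ by a fixed positive amount. So $(|\mathcal L_{r+h}g|+\chi(r)g)/p_{u'}$ stays uniformly bounded while $\alpha\to0$. For small $\varepsilon$ we conclude that
$$
\int_Jf(y,b)\,\mathrm db\le p_{u'}(y),\qquad y\in\mathbb R .
$$

We can now define the strategy. In period $i$ it uses the retention $u'$. After observing $y=u'(a+Z_i)$, it draws the next retention by means of $U_i$. The distribution has density $f(y,\cdot)/p_{u'}(y)$ on $J$, and the remaining mass is placed at $r$.

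*Step 3: admissibility.* The conditional moment generating function of $X_{i+1}-x+2k$ is $e^{\ell(u')+\ell(r)}+I_1+I_2+I_3$, where
$$
I_j=\int_J\hat f_j(\zeta,b)\big(e^{\ell(b)}-e^{\ell(r)}\big)\,\mathrm db .
$$
We evaluate $I_1$ directly, and $I_2,I_3$ by integration by parts in $b$. All boundary terms vanish, and we obtain
$$
I_1=\alpha\ell'(r+h)(\hat G-\hat g)e^{\ell(r)},\qquad I_2=\alpha\ell'(r+h)\,\hat g\,e^{\ell(r)},
$$
$$
I_3=\alpha\hat\vartheta e^{\ell(r)}\big[(a+s_2\zeta)\ell'(s_1)-(a+s_1\zeta)\ell'(s_2)\big]=0 .
$$
By (12), the moment generating function equals $e^{\ell(u)+\ell(v)}$. The conditional law of $X_{i+1}$ is unchanged, and so the new strategy is admissible.

*Step 4: the gain.* The conditional survival probability changes by $E_0+E_1+E_2+E_3$, where
$$
E_0=\int_{y_0}^\infty\big(p_{u'}(y)Q(y,r)-p_u(y)Q(y,v)\big)\,\mathrm dy,
$$
$$
E_j=\int_{y_0}^\infty\!\int_Jf_j(y,b)\big(Q(y,b)-Q(y,r)\big)\,\mathrm db\,\mathrm dy,\qquad j=1,2,3 .
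$$
Let $A_0=\int_{y_0}^\infty p_u(y)\,\partial_bQ(y,v)\,\mathrm dy$. Taylor's formula gives $E_0=-\alpha A_0+O(\varepsilon)$ once $K^2\varepsilon\le1$. Since $\iint|f_1|=O(\alpha)$, we have $E_1=O(\alpha h)$. Integration by parts in $b$ gives
$$
E_2=\alpha\int_J\chi(b)\int_{y_0}^\infty\mathcal T_bg(y)\,\partial_bQ(y,b)\,\mathrm dy\,\mathrm db=\alpha A_0+O(\alpha h).
$$
Altogether, $E_0+E_1+E_2=O(\varepsilon)$.

For the last term, put $F(b,s)=\int_{y_0}^\infty[(a-s\partial_y)\mathcal T_b\vartheta](y)\,\partial_bQ(y,b)\,\mathrm dy$. Integration by parts and Taylor's formula at $(r,r)$ yield
$$
\begin{aligned}
E_3&=\alpha\int_J\big(\omega_1(b)F(b,s_2)-\omega_2(b)F(b,s_1)\big)\,\mathrm db\\
&=\alpha h\big[(\partial_sF-\partial_bF)(r,r)+O_w(h)\big].
\end{aligned}
$$
The functions $\vartheta$ and $\vartheta'$ are bounded in $L^1$, uniformly in $w\le1$. Moreover, $\vartheta'(y_0)=0$ and $\vartheta''(y_0)=\tau/w$. Hence $\partial_sF(r,r)=O(1)$, and integration by parts in $y$ gives
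$$
\begin{aligned}
\partial_bF(r,r)&=\int_{y_0}^\infty\big(r^2\vartheta'''-2ar\vartheta''+a^2\vartheta'\big)\,\partial_bQ(y,r)\,\mathrm dy+O(1)\\
&=-\frac{\tau r^2}{w}\,\partial_bQ(y_0,r)+O(1).
\end{aligned}
$$
For $K$ large given $w$, and $\varepsilon$ small given $K$, the total change is therefore
$$
\varepsilon\Big(\frac{\tau\,|u-v|\,v^2Q_0}{w}+O(1)\Big).
$$
For small $w$, this is positive for all $x\in[0,1]$. As $\mathbf P[\Omega_0]>0$, the proof is complete. $\Box$

Together with Corollary 2.2, this gives the following result for two periods.

**Corollary 5.2.** If $n=2$ and $0<b_-<b_+\le1$, then
$$
\tfrac12\,\psi(b_+,b_-)\le\psi^{\rm ad}<\psi(b_+,b_-).
$$

**Remark 5.3.** The strategies constructed above are admissible and have a random retention, contrary to Lemma 4.2 of [3]. The proof given there factorises an expectation as if the second retention were independent of the first period. It also identifies moments under a measure which depends on the argument of the moment generating function. Our result does not affect the comparison between the two deterministic strategies in [3].

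## 6 Conclusions

We have determined the worst-case gain from adapted reinsurance, on the logarithmic scale, for zero initial capital and a deterministically attainable normal target with a positive mean. With two periods, adapting can at most halve the ruin probability. With three or more periods, it can change the exponential rate of decay in $T$. The supremum of the possible ratios of rates is exactly $\Gamma_n$, which is close to one for small $n$ and grows like $\frac14\ln n$.

Some questions remain open. We have not shown that the factors $2$ and $n$ in Corollaries 2.2 and 3.5 are the best possible, and we have not identified an optimal adapted strategy for given parameters. The proof of Proposition 3.4 also uses the absence of initial capital, so the corresponding exponent for a positive capital is still to be found.
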